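# A Single-Inequality Analysis of LMS and Filtered-Error Gradient Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short proof of finite-horizon $l_2$-stability bounds due to Rupp and Sayed. The bounds concern the LMS algorithm with normalized step sizes in $(0,2)$ and the filtered-error LMS algorithm with a strictly contractive feedback matrix. The known proof converts each recursion into a lossless system with feedback. Losslessness is shown to be unnecessary, and giving it up frees the weights in the error energy. One inequality, obtained by expanding a square, then yields both LMS bounds and the normalized filtered-error bound by substitution. The constant in the step-size-weighted LMS bound is also improved.**

**The remaining bound, the step-size-weighted one for filtered errors, is shown to be false as stated, even for time-invariant filters with leading coefficient one. It is proved with corrected constants under its original hypothesis.**

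## I. INTRODUCTION

Adaptive filters are often run on data for which no statistical model is available. It is then natural to ask for a bound on the energy of the estimation errors that holds for every disturbance. Such bounds have been studied both in signal processing [1]–[6] and in online learning [7]–[9].

In this paper, we revisit the bounds of Rupp and Sayed [1] for gradient filters and derive them from one elementary estimate.

### A. Robustness Bounds for Gradient Filters

When the product of the step size and the input energy is at most one, the least-mean-squares (LMS) algorithm does not amplify suitably weighted disturbance energy [3], [4]. The main result of [1] (see also [2]) extends the range of this product to $(0,2)$, at the price of a larger gain, and allows a filter in the error path. Its proof rests on a lossless feedback structure. That proof is also the route taken in the textbook [5], and it is the simplest one known to us. Later $l_2$-stability results are surveyed in [6].

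Online learning uses a different device: the squared weight error is expanded directly, and the input norm is replaced by an upper bound [7], [8]. Related estimates for relaxed Kaczmarz iterations, without noise or with independent noise, appear in [9].

### B. An Analysis Without Lossless Maps

We apply this device with a *freely chosen* upper bound at each time instant. The result is Theorem 1, whose proof takes one paragraph and uses no lemma. The two LMS bounds of [1] and its first filtered-error bound are instances of that theorem, under their original hypotheses.

The proof in [1] is not long, and our closing use of the triangle inequality is taken from it. The simplification consists in removing the construction that precedes this step and in replacing three derivations by one.

The second filtered-error bound of [1] cannot be proved, because it is false. Section IV gives counterexamples and a corrected version.

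### C. Notation

Time runs over $0\le i\le N$. A scalar sequence $s(i)$ is identified with the column vector $\mathbf s$ of its values. The inputs $\mathbf u_i$ are row vectors, and $*$ is the conjugate transpose. We write $\|\cdot\|$ for the Euclidean norm and for the matrix norm it induces. For a positive sequence $\lambda(i)$,

$$\|\mathbf s\|_\lambda^2=\sum_{i=0}^N\lambda(i)|s(i)|^2 .$$

## II. THE FILTERED-ERROR LMS ALGORITHM

An unknown vector $\mathbf w$ is observed through $d(i)=\mathbf u_i\mathbf w+v(i)$, where $\mathbf u_i\neq\mathbf 0$ and the disturbance $v(i)$ is arbitrary. Given step sizes $\mu(i)>0$ and an initial guess $\mathbf w_{-1}$, the algorithm computes

$$\mathbf w_i=\mathbf w_{i-1}+\mu(i)\mathbf u_i^*F[d(i)-\mathbf u_i\mathbf w_{i-1}]. \tag{1}$$

Here $F[s(i)]=\sum_{j\ge0}f_j(i)s(i-j)$ is a possibly time-variant filter that starts at rest. It acts on sequences as a lower triangular matrix $\mathbf F$. The LMS algorithm is the case $\mathbf F=\mathbf I$.

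The weight error $\tilde{\mathbf w}_i=\mathbf w-\mathbf w_i$ and the *a priori* error $e_a(i)=\mathbf u_i\tilde{\mathbf w}_{i-1}$ satisfy

$$\tilde{\mathbf w}_i=\tilde{\mathbf w}_{i-1}-\mu(i)\mathbf u_i^*F[e_a(i)+v(i)]. \tag{2}$$

### A. The Bounds of Rupp and Sayed

Let $\mathbf M=\operatorname{diag}\{\mu(i)\}$. For a positive sequence $\lambda(i)$, put $\boldsymbol\Lambda=\operatorname{diag}\{\lambda(i)\}$ and

$$\mathbf G_\lambda=\boldsymbol\Lambda^{-1/2}\mathbf M\mathbf F\boldsymbol\Lambda^{-1/2},\qquad \Delta_\lambda=\|\mathbf I-\mathbf G_\lambda\|,\qquad \gamma_\lambda=\|\mathbf G_\lambda\|. \tag{3}$$

Let $\bar\mu(i)=1/\|\mathbf u_i\|^2$, and let $\alpha(i)=\mu(i)/\bar\mu(i)$ be the normalized step size. The constants $\Delta(N)$ and $\gamma(N)$ of [1] are $\Delta=\Delta_{\bar\mu}$ and $\gamma=\gamma_{\bar\mu}$. For LMS, $\mathbf G_{\bar\mu}=\operatorname{diag}\{\alpha(i)\}$, so that

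$$\Delta=\max_i|1-\alpha(i)|,\qquad \gamma=\max_i\alpha(i).$$

In that case, $\Delta<1$ means $0<\mu(i)<2\bar\mu(i)$ for all $i$.

The bounds in question state that if $\Delta<1$, then

$$\|\mathbf e_a\|_{\bar\mu}\le\frac{1}{1-\Delta}\Big[\|\tilde{\mathbf w}_{-1}\|+\gamma\|\mathbf v\|_{\bar\mu}\Big] \tag{4}$$

and

$$\|\mathbf e_a\|_{\mu}\le\frac{\gamma^{1/2}}{1-\Delta}\Big[\|\tilde{\mathbf w}_{-1}\|+\gamma^{1/2}\|\mathbf v\|_{\mu}\Big]. \tag{5}$$

They are asserted for LMS in [1, Theorem 1] and for general $F$ in [1, Sec. V-C, Theorem 2]. We read the first bound of the latter theorem with the weights $\bar\mu$, as in the LMS bound that it extends. With $\mu$ in their place, it would fail by the first example of Section IV-A.

### B. Comments on the Feedback Proof

The argument in [1] has the following stages.

- i) The *a posteriori* error is used to rewrite LMS with step size $\bar\mu(i)$ and a modified noise.
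- ii) The rewritten recursion is shown to be lossless. Estimating the feedback loop around it gives (4).
- iii) Losslessness ties the weights to $\bar\mu$. To reach (5), the estimate is repeated with a conversion of weights.
- iv) For general $F$, another modified noise and another feedback structure are set up.

Only an upper bound is ever needed in ii). Once the exact energy balance is abandoned, stages i), iii), and iv) are no longer required.

## III. A DIRECT ANALYSIS

### A. The Basic Inequality

*Theorem 1:* Consider recursion (1), and choose any $\lambda(i)>0$ with $\lambda(i)\|\mathbf u_i\|^2\le1$ for all $i$. If $\Delta_\lambda<1$, then

$$\|\mathbf e_a\|_\lambda\le\frac{1}{1-\Delta_\lambda}\Big[\|\tilde{\mathbf w}_{-1}\|+\gamma_\lambda\|\mathbf v\|_\lambda\Big]. \tag{6}$$

*Proof:* Put $\mathbf x=\boldsymbol\Lambda^{1/2}\mathbf e_a$ and $\mathbf y=\mathbf G_\lambda\boldsymbol\Lambda^{1/2}(\mathbf e_a+\mathbf v)$. Then (2) reads $\tilde{\mathbf w}_i=\tilde{\mathbf w}_{i-1}-\sqrt{\lambda(i)}\,\mathbf u_i^*y(i)$. Squaring and using $\lambda(i)\|\mathbf u_i\|^2\le1$ gives

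$$\|\tilde{\mathbf w}_i\|^2-\|\tilde{\mathbf w}_{i-1}\|^2\le|y(i)|^2-2\operatorname{Re}[y^*(i)x(i)]=|x(i)-y(i)|^2-|x(i)|^2. \tag{7}$$

The sum over $i$ shows that $\|\mathbf x\|^2\le\|\tilde{\mathbf w}_{-1}\|^2+\|\mathbf x-\mathbf y\|^2$. Since $\mathbf x-\mathbf y=(\mathbf I-\mathbf G_\lambda)\mathbf x-\mathbf G_\lambda\boldsymbol\Lambda^{1/2}\mathbf v$, we obtain

$$\|\mathbf x\|\le\|\tilde{\mathbf w}_{-1}\|+\|\mathbf x-\mathbf y\|\le\|\tilde{\mathbf w}_{-1}\|+\Delta_\lambda\|\mathbf x\|+\gamma_\lambda\|\mathbf v\|_\lambda .$$

This is (6), because $\|\mathbf x\|=\|\mathbf e_a\|_\lambda$. ■

### B. Two Choices of the Weights

*Corollary 1:* Assume $\Delta<1$. Then (4) holds for every filter $F$. For LMS, (5) also holds, in the stronger form

$$\|\mathbf e_a\|_\mu\le\frac{\gamma^{1/2}}{1-|1-\gamma|}\Big[\|\tilde{\mathbf w}_{-1}\|+\gamma^{1/2}\|\mathbf v\|_\mu\Big]. \tag{8}$$

*Proof:* For (4), take $\lambda=\bar\mu$. For (8), take $\lambda=\mu/\gamma$. Then $\lambda(i)\|\mathbf u_i\|^2=\alpha(i)/\gamma\le1$ and $\mathbf G_\lambda=\gamma\mathbf I$. Hence $\gamma_\lambda=\gamma$ and $\Delta_\lambda=|1-\gamma|\le\Delta$, and (8) is (6) multiplied by $\gamma^{1/2}$. ■

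This completes the proof of [1, Theorem 1] and of its filtered-error extension (4).

### C. Interpretation

The two LMS bounds are thus one statement written in two systems of units. The factors $\gamma^{1/2}$ in (5) record the change of units. Inequality (7) likewise contains two relations that are stated separately in [1]. For $\lambda=\bar\mu$, it is the lossless relation. For LMS with $\lambda=\mu\le\bar\mu$, it is the local contraction in [1, Lemma 1].

The constants in (5) blow up if a single $\alpha(i)$ approaches zero, whereas those in (8) depend only on the largest $\alpha(i)$. The noise coefficient in (8) equals

$$K=\max\Big\{1,\frac{\gamma}{2-\gamma}\Big\},$$

and no smaller coefficient depending only on $\gamma$ is valid. To see this, take a scalar weight, $\mu(i)=\gamma$, $v(i)=1$, and $\tilde{\mathbf w}_{-1}=0$.

- If $\mathbf u_i=1$, then $e_a(i+1)=(1-\gamma)e_a(i)-\gamma$, which tends to $-1$.
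- If $\mathbf u_i=(-1)^i$, then $e_a(i+1)=(\gamma-1)e_a(i)+\gamma$, which tends to $\gamma/(2-\gamma)$.

In one of these two cases, $\|\mathbf e_a\|_\mu/\|\mathbf v\|_\mu\to K$ as $N\to\infty$.

## IV. STEP-SIZE WEIGHTS WITH FILTERED ERRORS

It remains to examine (5) for general $F$.

### A. Failure of the Stated Constants

Take $N=0$, a scalar weight, and

$$\mathbf u_0=1,\qquad \mu(0)=4,\qquad F=\tfrac14,\qquad v(0)=0,\qquad \tilde{\mathbf w}_{-1}=1.$$

Then $\mathbf G_{\bar\mu}=1$, so $\Delta=0$ and $\gamma=1$. The left side of (5) is $2$, and the right side is $1$.

This example moves a constant factor from the filter to the step size, so one might hope to save (5) by requiring $f_0=1$. The Appendix shows that (5) fails even then, with a time-invariant finite-impulse-response filter.

### B. A Corrected Bound

The qualitative assertion of [1], that $\Delta<1$ implies $l_2$-stability in the weights $\mu$, is correct. Let $\alpha_{\min}$ and $\alpha_{\max}$ be the extreme values of $\alpha(i)$.

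*Corollary 2:* For every filter $F$ with $\Delta<1$,

$$\|\mathbf e_a\|_\mu\le\frac{\alpha_{\max}^{1/2}}{1-\Delta}\Big[\|\tilde{\mathbf w}_{-1}\|+\gamma\,\alpha_{\min}^{-1/2}\|\mathbf v\|_\mu\Big]. \tag{9}$$

If $f_0(i)=1$ for all $i$, then $1-\Delta\le\alpha_{\min}\le\alpha_{\max}\le\gamma$. If, in addition, $\alpha(i)$ is constant (the projection algorithm of [1]), then (5) holds as stated.

*Proof:* Inserting $\alpha_{\min}\bar\mu(i)\le\mu(i)\le\alpha_{\max}\bar\mu(i)$ into (4) gives (9). When $f_0(i)=1$, the diagonal entries of $\mathbf G_{\bar\mu}$ are the $\alpha(i)$. Hence $\alpha(i)\le\gamma$ and $|1-\alpha(i)|\le\Delta$. For a constant $\alpha\le\gamma$, the right side of (9) is at most that of (5). ■

## V. CONCLUDING REMARKS

Under the hypothesis $\Delta<1$, both LMS bounds of [1] and its normalized filtered-error bound follow from one expansion of a square and the triangle inequality. No *a posteriori* error, modified noise, or feedback structure has to be introduced. The step-size-weighted filtered-error bound needs different constants in general, such as those in (9).

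The feedback picture of [1] also serves other purposes, notably the choice of step sizes for fast convergence. We have not addressed these here.

## APPENDIX
## A COUNTEREXAMPLE TO (5) WITH LEADING COEFFICIENT ONE

Let $T=1000$ and $N=2T-1$. Take a scalar weight and the time-invariant filter

$$F[s(i)]=\sum_{k=0}^{T-1}(2/3)^k s(i-2k).$$

For a large parameter $r$, choose $\tilde{\mathbf w}_{-1}=2$ and the following data, with $\mu(i)=\alpha(i)/\|\mathbf u_i\|^2$.

| $i$ | $\mathbf u_i$ | $\alpha(i)$ | $v(i)$ |
|---|---|---|---|
| $0$ | $1$ | $5/9$ | $7$ |
| even, $i\ge2$ | $1$ | $5/9$ | $1$ |
| odd | $-r^i$ | $5/3$ | $0$ |

Write $\mathbf G=\mathbf G_{\bar\mu}$ and $x(i)=\sqrt{\bar\mu(i)}\,e_a(i)$. Since $\sqrt{\bar\mu(i)}\,v(i)=v(i)$, recursion (2) becomes

$$x(i)=(-1)^i\tilde{\mathbf w}_{i-1},\qquad \tilde{\mathbf w}_i=\tilde{\mathbf w}_{i-1}-(-1)^iy(i),\qquad \mathbf y=\mathbf G(\mathbf x+\mathbf v).$$

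Moreover, $\|\mathbf e_a\|_\mu=\|\mathbf x\|_\alpha$ and $\|\mathbf v\|_\mu=\|\mathbf v\|_\alpha$. Thus $r$ enters (5) only through the lower triangular matrix $\mathbf G$. Both sides of (5) are continuous in $\mathbf G$ while $\Delta<1$. It therefore suffices to exhibit a strict violation, with $\Delta<1$, for the limit of $\mathbf G$ as $r\to\infty$.

The matrix $\mathbf G$ splits into two lower triangular Toeplitz blocks, one acting on the even times and one on the odd times. The $k$th subdiagonal of the odd block is $\frac53(\frac23)^kr^{-2k}$, so this block tends to $\frac53\mathbf I$. The even block is a section of the causal filter

$$H(z)=\frac{5/9}{1-\frac23z^{-1}},\qquad\text{for which}\qquad 1-H(z)=\frac23\cdot\frac{\frac23-z^{-1}}{1-\frac23z^{-1}}.$$

On the unit circle, $|1-H|=2/3$ and $|H|\le5/3$. By Parseval's relation, the even block has norm at most $5/3$ and differs from $\mathbf I$ by at most $2/3$ in norm. The limiting odd block attains both values, so in the limit $\Delta=2/3$ and $\gamma=5/3$.

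For the limiting matrix, induction shows that $y(i)=5$ for all $i$, while $x(i)$ alternates between $2$ at even times and $3$ at odd times. Indeed, $x(0)=2$ and $x(i+1)=y(i)-x(i)$, and

$$\begin{aligned}
y(0)&=\tfrac59(2+7)=5,\\
y(i)&=\tfrac53\cdot3=5 &&(i\text{ odd}),\\
y(i)&=\tfrac23\,y(i-2)+\tfrac59(2+1)=5 &&(i\ge2\text{ even}).
\end{aligned}$$

Consequently, $\|\mathbf x\|_\alpha^2=155T/9$ and $\|\mathbf v\|_\alpha^2=5(T+48)/9$. After multiplication by $3$, bound (5) would read

$$\sqrt{155\,T}\le6\sqrt{15}+\sqrt{125\,(T+48)} .$$

For $T=1000$, the left side exceeds $393$ and the right side is below $386$. Hence (5) fails for all sufficiently large $r$.

## REFERENCES

[1] M. Rupp and A. H. Sayed, "A time-domain feedback analysis of filtered-error adaptive gradient algorithms," *IEEE Trans. Signal Processing*, vol. 44, pp. 1428–1439, June 1996.

[2] A. H. Sayed and M. Rupp, "A time-domain feedback analysis of adaptive gradient algorithms via the small gain theorem," in *Proc. SPIE*, vol. 2563, 1995, pp. 458–469.

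[3] B. Hassibi, A. H. Sayed, and T. Kailath, "$H^\infty$ optimality of the LMS algorithm," *IEEE Trans. Signal Processing*, vol. 44, pp. 267–280, Feb. 1996.

[4] A. H. Sayed and M. Rupp, "Error-energy bounds for adaptive gradient algorithms," *IEEE Trans. Signal Processing*, vol. 44, pp. 1982–1989, Aug. 1996.

[5] A. H. Sayed, *Fundamentals of Adaptive Filtering*. Hoboken, NJ: Wiley, 2003.

[6] M. Rupp, "Adaptive filters: Stable but divergent," *EURASIP J. Adv. Signal Process.*, art. 104, 2015.

[7] N. Cesa-Bianchi, P. M. Long, and M. K. Warmuth, "Worst-case quadratic loss bounds for prediction using linear functions and gradient descent," *IEEE Trans. Neural Networks*, vol. 7, pp. 604–619, May 1996.

[8] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. Int. Conf. Machine Learning*, 2003, pp. 928–936.

[9] H. Jeong, P. E. T. Jorgensen, H.-K. Kwon, and M.-S. Song, "Infinite-dimensional operator/block Kaczmarz algorithms: Regret bounds and $\lambda$-effectiveness," arXiv:2511.07604, 2025.
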